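# A CONTINUOUS LYUSTERNIK ESTIMATE AND THE TOPOLOGY OF SOLUTION SETS OF CONTROL SYSTEMS WITH SLIDING MODES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a control system with sliding modes and with endpoint and mixed equality constraints, whose data are $C^1$ in the state and control and measurable in time. With the $L_1$ metric on the weights, the set of solutions that are normal or ordinary is shown to be homeomorphic to the set of ordinary solutions, and also to deform onto it. Both maps can be chosen arbitrarily close to the identity in the $(C,L_\infty,\sigma^*)$ topology. For $C^2$ data and mixed constraints of full rank, a compact $n$-dimensional family of solutions is approximated by continuous families of ordinary ones, provided the index of each abnormal member is at least its corank plus $n$. For corank one this bound cannot be lowered.

Key words: sliding modes, covering, weak-* topology, Hilbert manifold, abnormal extremal.

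## 1. CONTINUOUS COVERING FOR A SYSTEM WITH SLIDING MODES

Fix an interval $[0,T]$ and $N\ge2$. Let $S$ consist of the measurable functions $\alpha(t)$ with values in the standard simplex of $\mathbb R^N$, and $S_0$ of those with values in its vertices $e_1,\dots,e_N$. We use the $\ell_1$ norm in $\mathbb R^N$. Our object is the system

$$\dot x=\sum_1^N\alpha^i f_i(x,u^i,t),\qquad g_i(x,u^i,t)=0\quad(i=1,\dots,N),\qquad \alpha\in S, \tag{1}$$

$$K(x(0),x(T))=0, \tag{2}$$

where $x\in AC^{(m)}$, $u^i\in L^r_\infty$, $g_i\in\mathbb R^q$, $K\in\mathbb R^s$. The function $K$ is $C^1$. The functions $f_i,g_i$ and their first derivatives in $(x,u)$ are measurable in $t$. On bounded sets they are bounded, and continuous in $(x,u)$ uniformly in $t$. The case $r=q=0$ of a switched system is allowed.

A triple $w=(x,u,\alpha)$ satisfying (1) is a *process*, and we write $K(w)=K(x(0),x(T))$. A process is a *solution* if $K(w)=0$, and it is *ordinary* if $\alpha\in S_0$. Denote the sets of processes, solutions and ordinary solutions by $\mathcal X$, $\mathcal M$, $\mathcal M_0$. When $f_i=f$ and $g_i=g$, an ordinary solution gives a solution of the unrelaxed system with the control $\sum\alpha^iu^i$.

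Introduce the *weak* and the *strong* metrics

$$d(w,w')=\|x-x'\|_C+\|u-u'\|_\infty+\max_t\Big|\int_0^t(\alpha-\alpha')\Big|,$$

$$d_1(w,w')=|x(0)-x'(0)|+\|\dot x-\dot x'\|_1+\|u-u'\|_\infty+\|\alpha-\alpha'\|_1 .$$

The first generates the $(C,L_\infty,\sigma^*)$ topology, where $\sigma^*$ is the weak-* topology on $S$. Passing to the limit in the integral form of (1) shows that $(\mathcal X,d)$ is complete. For $\alpha\in S_0$ and $\alpha'\in S$ we have $\|\alpha'-\alpha\|_1=2\int(1-\langle\alpha,\alpha'\rangle)\,dt$. Together with (1), this gives

$$w\ \text{ordinary},\quad d(w_n,w)\to0\quad\Longrightarrow\quad d_1(w_n,w)\to0. \tag{3}$$

A process satisfies the *rank condition* if the matrices $g_{iu}(x(t),u^i(t),t)$ have essentially bounded right inverses. It is *normal* if, in addition, the vectors $K'\cdot(\bar x(0),\bar x(T))$ fill $\mathbb R^s$ as $(\bar x,\bar u,\bar\alpha)$ runs through the solutions of

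$$\dot{\bar x}=\sum\big(\alpha^if_{ix}\bar x+\alpha^if_{iu}\bar u^i+\bar\alpha^if_i\big),\quad g_{ix}\bar x+g_{iu}\bar u^i=0,\quad \bar\alpha\in\operatorname{cone}(S-\alpha). \tag{4}$$

Otherwise it is *abnormal*. Let $\mathcal N$ be the set of normal processes.

Theorem 4 of (Dmitruk, 2002) says that a solution is a weak limit of ordinary solutions if the derivative of the operator of all equality constraints is onto and all $\alpha^i\ge\mathrm{const}>0$. Such a solution is normal: the rank condition is Lemma 1 of that paper, and the cone in (4) is then the whole subspace $\sum\bar\alpha^i=0$. We strengthen this approximation theorem in Sec. 4 and extend it to abnormal solutions in Sec. 5.

We begin with local coordinates. Put $P=\mathbb R^m\times L_\infty^{N(r-q)}$. By the weak topology of $P\times S$ we mean the product of the norm topology and $\sigma^*$.

**Lemma 1.** Let a process $w_0$ satisfy the rank condition. There is a map $w\mapsto(p,\alpha)$ identifying a weak neighborhood of $w_0$ in $\mathcal X$ with a weakly open subset of $P\times S$. The weak topologies agree, and $d_1$ is Lipschitz equivalent to the metric of the norm $\|p\|+\|\alpha\|_1$. The function $\Phi(p,\alpha)=K(w)$ is Lipschitz in this metric, and its derivative along a segment with direction $(\bar p,\bar\alpha)$ is

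$$A(w)\bar p+\int_0^T\sum b_i(t,w)\,\bar\alpha^i(t)\,dt. \tag{5}$$

Here $A(w)$ is linear. The maps $w\mapsto b_i(\cdot,w)\in L^s_\infty$ and, for fixed $\bar p$, $w\mapsto A(w)\bar p$ are continuous from the weak topology to the norm topology.

**Proof.** Choose measurable matrices $Q_i(t)$ whose rows form orthonormal bases of $\ker g_{iu}$ along $w_0$. The square matrices composed of $g_{iu}$ and $Q_i$ have uniformly bounded inverses. Hence the implicit function theorem, with constants independent of $t$, solves

$$g_i(x,u,t)=0,\qquad Q_i(t)(u-u_0^i(t))=z$$

in the form $u=U_i(x,z,t)$, uniquely near $u_0^i(t)$, in a tube $|x-x_0(t)|<\delta$, $|z|<\delta$. The functions $U_i$ and $\hat f_i=f_i(x,U_i,t)$ have there the same regularity as $f_i$. Near $w_0$, system (1) is thus the Cauchy problem

$$\dot x=\sum\alpha^i\hat f_i(x,z^i,t),\qquad x(0)=x_0(0)+a,\qquad p=(a,z^1,\dots,z^N).$$

As long as two trajectories stay in the tube, Gronwall's inequality gives

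$$\|x'-x\|_C\le\mathrm{const}\Big(\|p'-p\|+\max_t\Big|\int_0^t\sum(\alpha'^i-\alpha^i)\hat f_i(x,z^i,\tau)\,d\tau\Big|\Big). \tag{6}$$

If $\alpha'\to\alpha$ weakly, these integrals tend to zero pointwise. They are equi-Lipschitz in $t$, so the convergence is uniform. This proves the solvability of the Cauchy problem on a weakly open set and the agreement of the weak topologies. The Lipschitz assertions follow from (6) and the equation.

Let $\dot X=\sum\alpha^i\hat f_{ix}X$, $X(0)=I$, and $\Psi(t)=K_{x(T)}X(T)X(t)^{-1}$. The variational equation yields (5) with

$$b_i=\Psi\hat f_i,\qquad A\bar p=(K_{x(0)}+\Psi(0))\bar a+\int_0^T\Psi\sum\alpha^i\hat f_{iz}\bar z^i\,dt.$$

The argument of (6) shows that $X$, and hence $\Psi$, converges uniformly when $w$ converges weakly. This proves the last assertion. □

In these coordinates, normality means that the vectors (5) with $\bar p\in P$ and $\bar\alpha=\beta-\alpha$, $\beta\in S$, generate $\mathbb R^s$ as a convex cone. Finitely many pairs $(\bar p,\beta)$ suffice, and the corresponding vectors are weakly continuous in $w$. So $\mathcal N$ is weakly open.

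The next theorem is a nonlocal Lyusternik estimate realized by a continuous map that preserves the class of ordinary processes.

**Theorem 1.** Let $w_0\in\mathcal N$. There exist a weakly open neighborhood $V\subset\mathcal N$ of $w_0$, numbers $\delta,L>0$, and a map $\mathcal C:V\times\{\eta\in\mathbb R^s:|\eta|\le\delta\}\to\mathcal X$ such that

$$K(\mathcal C(w,\eta))=K(w)+\eta,\qquad d_1(\mathcal C(w,\eta),w)\le L|\eta|. \tag{7}$$

The map is continuous in each of the two topologies, and $\mathcal C(w,\eta)$ is ordinary whenever $w$ is. In the coordinates of Lemma 1, it changes $p$ only by elements of a fixed finite-dimensional subspace $P_1$, and $\alpha$ only on a fixed interval $[t_0,T]$, $0<t_0<T$.

**Proof.** Take $A$ and $b_i$ at $w_0$. Let $\mathcal E$ be the union of $\operatorname{Im}A$ and the essential ranges of the functions $b_l-b_i$, $l\ne i$, on the sets $\{\alpha_0^i>0\}$. Suppose a covector $\mu$ is nonpositive on $\mathcal E$. Then $\mu A=0$ and, for all $\beta\in S$,

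$$\mu\sum_l b_l(\beta^l-\alpha_0^l)=\sum_{i,l}\alpha_0^i\beta^l\,\mu(b_l-b_i)\le0\quad\text{a.e.}$$

By normality, $\mu=0$. Hence $\mathcal E$ generates $\mathbb R^s$ as a convex cone.

Expand the coordinate vectors and their negatives in elements of $\mathcal E$. This gives $c_1,\dots,c_k\in\mathcal E$ and piecewise linear functions $\theta_j\ge0$ on $\mathbb R^s$ with

$$\theta_j(0)=0,\qquad \sum\theta_j(y)c_j=y,\qquad \sum|\theta_j(y)-\theta_j(y')|\le\Lambda|y-y'|.$$

Split the indices into two groups. For $j\in J_1$ we have $c_j=A\bar p_j$. For $j\in J_2$ the vector $c_j$ is an essential value of $b_{l_j}-b_{i_j}$ on $\{\alpha_0^{i_j}>0\}$. Since the measure has no atoms, there are $t_0>0$ and disjoint sets $D_j\subset[t_0,T]$, $j\in J_2$, such that $\int_{D_j}\alpha_0^{i_j}>0$ and $|b_{l_j}-b_{i_j}-c_j|\le1/(4\Lambda)$ on $D_j$. By Lemma 1, on a convex weak neighborhood $O$ of $w_0$ in $P\times S$,

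$$|A(w)\bar p_j-c_j|\le\frac1{2\Lambda},\qquad |b_{l_j}(t,w)-b_{i_j}(t,w)-c_j|\le\frac1{2\Lambda}\ \ \text{a.e. on }D_j, \tag{8}$$

and the integrals $\int_{D_j}\alpha^{i_j}$ are bounded away from zero.

For $w=(p,\alpha)\in O$ and small $y$ put

$$\gamma_j(t)=\frac d{dt}\min\Big\{\theta_j(y),\int_{D_j\cap[0,t]}\alpha^{i_j}\Big\},\qquad w_y=\Big(p+\sum_{J_1}\theta_j(y)\bar p_j,\ \ \alpha+\sum_{J_2}\gamma_j\,(e_{l_j}-e_{i_j})\Big).$$

Thus $\gamma_j=\alpha^{i_j}\chi_{D_j\cap[0,\tau_j]}$ for some $\tau_j$, and $\int\gamma_j=\theta_j(y)$. On an initial part of $D_j$, the whole weight of mode $i_j$ passes to mode $l_j$. This operation preserves both $S$ and $S_0$.

The formula for the primitive of $\gamma_j$ shows that $w_y$ is weakly continuous in $(w,y)$. For strong continuity, let $\gamma'_j$ correspond to $(\alpha',y')$ and put $\tilde\gamma_j=\alpha'^{\,i_j}\chi_{D_j\cap[0,\tau_j]}$. The difference $\tilde\gamma_j-\gamma_j'$ has constant sign, so

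$$\|\gamma_j-\gamma'_j\|_1\le\|\gamma_j-\tilde\gamma_j\|_1+\Big|\int(\tilde\gamma_j-\gamma_j')\Big|\le2\|\alpha-\alpha'\|_1+|\theta_j(y)-\theta_j(y')|.$$

Choose $V$ and $\delta$ so that $w_y\in O$ for $w\in V$, $|y|\le2\delta$. For fixed $w$ and two values $y,y'$, the difference $\gamma_j-\gamma'_j$ has constant sign and integral $\theta_j(y)-\theta_j(y')$. Integrating (5) along the segment from $w_{y'}$ to $w_y$ and using (8), we get

$$|\Phi(w_y)-\Phi(w_{y'})-(y-y')|\le\tfrac12|y-y'|.$$

So $y\mapsto y-\Phi(w_y)+\Phi(w)+\eta$ is a $\frac12$-contraction of the ball $|y|\le2\delta$. Its fixed point satisfies $|y|\le2|\eta|$ and is weakly continuous in $(w,\eta)$. Set $\mathcal C(w,\eta)=w_y$ for this $y$, and let $P_1$ be spanned by the $\bar p_j$. □

The variation used here is a needle variation whose location depends on $\alpha$. A linear predecessor of Theorem 1 is the continuous selection theorem for vector measures in (Samet, 1987).

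## 2. DEFORMATION OF NORMAL PROCESSES

We use the classical chattering construction. For $h>0$, cut $[0,T]$ at the multiples of $h$. On each piece $I$, let $R_h\alpha$ take the values $e_1,\dots,e_N$ in turn, staying at $e_i$ for the time $\int_I\alpha^i$. Put $R_0\alpha=\alpha$. For $\lambda\in[0,1]$, let $R_{h,\lambda}\alpha$ equal $R_h\alpha$ on $[0,\lambda T]$ and $\alpha$ elsewhere. Then

$$\max_t\Big|\int_0^t(R_{h,\lambda}\alpha-\alpha)\Big|\le2h. \tag{9}$$

For $h>0$ the switching times depend continuously on $h$ and on the primitive of $\alpha$. Together with (9), this shows that $R_{h,\lambda}\alpha$ is weakly continuous in $(\alpha,h,\lambda)$, and strongly continuous where $h>0$.

We also need an elementary fact.

**(P)** Let $\Xi$ be a metric space, and let an open subset of $\Xi\times[0,1]^2$ contain all points $(\zeta,0,\lambda)$. Then it contains all $(\zeta,h,\lambda)$ with $h\le h_*(\zeta)$, for some continuous $h_*:\Xi\to(0,1]$.

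Indeed, a constant serves locally by compactness in $\lambda$, and the constants are glued by a partition of unity.

**Theorem 2.** There is a weakly continuous map $H:\mathcal N\times[0,1]^2\to\mathcal N$ such that:

1. $K(H(w,h,\lambda))=K(w)$;
2. $H(w,h,\lambda)=w$ if $h\lambda=0$;
3. $H(w,h,\lambda)$ is ordinary if $w$ is ordinary, and also if $h>0$, $\lambda=1$;
4. $H$ is strongly continuous where $h>0$.

**Proof.** In the coordinates near a given normal process, set

$$G(w,h,\lambda)=\mathcal C\big(w',\,K(w)-K(w')\big),\qquad w'=(p,R_{h,\lambda}\alpha).$$

By (9) and Theorem 1, $G$ is defined for $w$ in a weak neighborhood, small $h$ and all $\lambda$. It is weakly continuous and has properties 1–4.

Cover $\mathcal N$ by such neighborhoods, with maps $G_\iota$. Take a locally finite, weakly continuous partition of unity with supports in these neighborhoods. Dividing by its pointwise maximum, we get functions $\varphi_\iota$ with $\max_\iota\varphi_\iota=1$. Order the indices linearly. Given $w$, let $\iota_1<\dots<\iota_k$ be those with $w\in\operatorname{supp}\varphi_\iota$, and put

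$$w^0=w,\qquad w^j=G_{\iota_j}\big(w^{j-1},\,h,\,\lambda\varphi_{\iota_j}(w)\big),\qquad \tilde H(w,h,\lambda)=w^k.$$

Each $\hat w$ has a neighborhood meeting only those supports that contain $\hat w$. On a small such neighborhood we may use the fixed list of indices of $\hat w$, because a step with $\varphi_\iota(w)=0$ is the identity. At $h=0$ all steps are the identity. Hence $\tilde H$ is defined and weakly continuous, with values in $\mathcal N$, on an open set containing $\{h=0\}$.

Properties 1, 2, 4 and the preservation of ordinary processes pass to compositions. If $h>0$ and $\lambda=1$, a step with $\varphi_{\iota_j}(w)=1$ produces an ordinary process, and later steps keep it ordinary. It remains to take $h_*$ from (P) and set $H(w,h,\lambda)=\tilde H(w,hh_*(w),\lambda)$. □

## 3. LOCAL STRUCTURE OF THE SOLUTION SETS

Let $E$ be the Hilbert space with the same density as $P\times\ell_2$. An *$E$-manifold* is a metrizable space locally homeomorphic to $E$. As usual, ANR stands for absolute neighborhood retract. Convex subsets of normed spaces are ANRs, and so are open subsets, retracts and finite products of ANRs. For metrizable spaces the property is local.

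Two maps are *$\mathcal U$-close*, for an open cover $\mathcal U$, if their values at each point lie in one member of $\mathcal U$. A continuous map $j:M\to Y$ is a *fine homotopy equivalence* if, for each open cover $\mathcal U$ of $Y$, it has a homotopy inverse such that each track of the two homotopies lies in a member of $\mathcal U$ or of $j^{-1}\mathcal U$, respectively. A family of sets is *discrete* if every point has a neighborhood meeting at most one of them.

We rely on the following known theorems.

**(A)** (Bessaga and Pełczyński, 1972). The measurable maps from an interval to a compact metric space with more than one point, with convergence in measure, form a space homeomorphic to $\ell_2$.

**(B)** (Toruńczyk, 1981). An infinite-dimensional Fréchet space is homeomorphic to the Hilbert space of the same density.

**(C)** (Toruńczyk, 1981; a special case of his characterization). Let $M$ be a completely metrizable ANR of density at most that of $E$. Suppose that for each open cover $\mathcal U$ there are continuous maps $F_\gamma:M\to M$, indexed by an orthonormal basis of $E$, which are $\mathcal U$-close to the identity and whose images form a discrete family. Then $M$ is an $E$-manifold.

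**(D)** (Ferry, 1977; see also Sakai, 2020). A fine homotopy equivalence between $E$-manifolds is $\mathcal U$-close to a homeomorphism, for each open cover $\mathcal U$ of its target. For disconnected manifolds this is applied to each component.

The next lemma connects (C) with the Lyusternik estimate. Products carry the sum metric.

**Lemma 2.** Let $E'$ be a metric space homeomorphic to $E$. Let the metric space $Z$ be a completely metrizable ANR of density at most that of $E$. Suppose $O\subset E'\times Z$ is open, and $\rho:O\to M\subset O$ is a retraction that preserves the first coordinate and satisfies

$$\operatorname{dist}(\rho(v),v)\le L\operatorname{dist}(v,M). \tag{10}$$

Then $M$ is an $E$-manifold.

**Proof.** Being a retract of $O$, the set $M$ is a completely metrizable ANR of admissible density. By (B), we may identify $E'$ topologically with $E^{\mathbb N}$. We use the standard device of overwriting the tail of a sequence.

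Let $\{\mathbf e_\gamma\}$ be an orthonormal basis of $E$. For $\xi\in E^{\mathbb N}$ and $\sigma\ge1$ put

$$T_\gamma(\xi,\sigma)_k=(1-\omega_k)\xi_k+\omega_k\mathbf e_\gamma,\qquad \omega_k=\max\{0,\min\{1,k-\sigma\}\}.$$

The coordinates with $k\le\sigma$ are unchanged, and those with $k\ge\sigma+1$ become $\mathbf e_\gamma$.

Fix an open cover $\mathcal U$ of $M$. For $v=(\xi,z)$ near a given point of $M$, all $\gamma$ and all large $\sigma$, the point $\rho(T_\gamma(\xi,\sigma),z)$ is defined and lies together with $v$ in one member of $\mathcal U$. A partition of unity gives a continuous function $\sigma(v)$ on $M$ such that all the maps

$$F_\gamma(v)=\rho\big(T_\gamma(\xi,\sigma(v)),z\big)$$

are defined and $\mathcal U$-close to the identity.

We claim that if $F_{\gamma_n}(v_n)\to v_*=(\xi_*,z_*)\in M$, then $\sigma(v_n)$ is bounded. Otherwise, pass to a subsequence with $\sigma(v_n)\to\infty$. Write $v_n=(\xi^n,z^n)$ and $v'_n=(T_{\gamma_n}(\xi^n,\sigma(v_n)),z^n)$. Since $\rho$ preserves the first coordinate, that of $v'_n$ tends to $\xi_*$. As $\sigma(v_n)\to\infty$, also $\xi^n\to\xi_*$. Hence $\operatorname{dist}(v'_n,v_n)\to0$, and (10) gives $\operatorname{dist}(\rho(v'_n),v_n)\to0$. Thus $v_n\to v_*$, contrary to the continuity of $\sigma$.

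If the images were not discrete at $v_*$, there would be two sequences $F_{\gamma_n}(v_n)$ and $F_{\tilde\gamma_n}(\tilde v_n)$ tending to $v_*$, with $\gamma_n\ne\tilde\gamma_n$. By the claim, for a large fixed $k$ their $k$-th coordinates in $E^{\mathbb N}$ are $\mathbf e_{\gamma_n}$ and $\mathbf e_{\tilde\gamma_n}$. These cannot have a common limit. So (C) applies. □

Let $\mathcal R=\mathcal M\cap\mathcal N$ be the set of normal solutions. Put

$$Y=(\mathcal R,d),\qquad M_1=(\mathcal R,d_1),\qquad M_2=(\mathcal R\cap\mathcal M_0,\,d_1).$$

**Theorem 3.** The spaces $M_1$, $M_2$ and $Y\times E$ are $E$-manifolds, and $Y$ is an ANR.

**Proof.** All assertions are local. Apply Theorem 1 at $w_0\in\mathcal R$, and shrink $V$ so that $|\Phi|<\delta$ on it. Set

$$\rho(v)=\mathcal C(v,-\Phi(v)),\qquad O=\{v\in V:\rho(v)\in V\},\qquad M=V\cap\mathcal M.$$

In either topology, $O$ is open and $\rho$ retracts it onto $M$. Since $\Phi$ is strongly Lipschitz and vanishes on $M$, estimate (7) implies (10) in the strong metric.

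Let $P_2$ be a closed complement of $P_1$. Split the strong space $P\times S$ into

$$E'=P_2\times S|_{[0,t_0]},\qquad Z=P_1\times S|_{[t_0,T]}.$$

By (A) and (B), $E'$ is homeomorphic to $E$, and $Z$ to $\ell_2$. The map $\rho$ preserves the first coordinate, so Lemma 2 proves the assertion for $M_1$. As $\rho$ preserves ordinary processes, the same argument with $S_0$ in place of $S$ proves it for $M_2$.

In the weak topology, $P\times S$ is a complete convex set for the norm $\|p\|+\max_t|\int_0^t\alpha|$. Hence $M$, a retract of its open subset, is a completely metrizable ANR. Lemma 2, with $E'=E$, $Z=M$ and the identity retraction, shows that $M\times E$ is an $E$-manifold. □

## 4. HOMEOMORPHISM ONTO THE SET OF ORDINARY SOLUTIONS

Put $\mathcal M_*=\mathcal R\cup\mathcal M_0$. This is the solution set with only the abnormal non-ordinary solutions removed. Our main result needs no assumptions on the system beyond those of Sec. 1.

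**Theorem 4.** Let $\varepsilon>0$ be a weakly continuous function on $\mathcal M_*$, for example a constant.

(a) There is a homeomorphism $\Theta$ of $(\mathcal M_*,d_1)$ onto $(\mathcal M_0,d_1)$ with $d(\Theta(w),w)<\varepsilon(w)$.

(b) There is a strongly continuous homotopy $D_\lambda:\mathcal M_*\to\mathcal M_*$, $0\le\lambda\le1$, fixing $\mathcal M_0$ pointwise, with $D_0=\mathrm{id}$, $D_1(\mathcal M_*)=\mathcal M_0$ and $d(D_\lambda(w),w)<\varepsilon(w)$.

(c) There is a weakly continuous homotopy $\Pi_h:\mathcal M_*\to\mathcal M_*$, $0\le h\le1$, with $\Pi_0=\mathrm{id}$, $\Pi_h(\mathcal M_*)\subset\mathcal M_0$ for all $h>0$, and $d(\Pi_h(w),w)<\varepsilon(w)$.

In particular, the inclusion $\mathcal M_0\subset\mathcal M_*$ is a homotopy equivalence in both topologies.

**Proof.** Replace $\varepsilon$ by its positive minorant $\inf_{w'}(\varepsilon(w')+d(w,w'))$. Since $\mathcal R$ is weakly open in $\mathcal M_*$, we may decrease it further and assume that on $\mathcal R$ it is positive, 1-Lipschitz for $d$, and satisfies

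$$\varepsilon(w)\le\tfrac12\,d(w,\mathcal M_*\setminus\mathcal R). \tag{11}$$

We construct the maps on $\mathcal R$ and extend them by the identity.

Let $w_*\in\mathcal M_*\setminus\mathcal R$, and let $w'$ be the image of $w$ under any of these maps. Then (11) gives

$$\tfrac12d(w,w_*)\le d(w',w_*)\le\tfrac32d(w,w_*).$$

The process $w_*$ is ordinary. So, by (3), the extended maps and $\Theta^{-1}$ are continuous at $w_*$ in both topologies, uniformly in the homotopy parameter.

By (P), there is a weakly continuous $h_*>0$ on $\mathcal R$ such that $d(H(w,h,\lambda),w)<\varepsilon(w)$ for $h\le h_*(w)$. The formula $\Pi_h(w)=H(w,hh_*(w),1)$ proves (c).

For (b), introduce the strongly continuous function

$$\nu(w)=\frac1T\int_0^T\big(1-\max_i\alpha^i(t)\big)\,dt\in[0,1], \tag{12}$$

which vanishes exactly on ordinary processes. Put $D_\lambda(w)=H(w,\nu(w)h_*(w),\lambda)$. Where $\nu>0$, this is strongly continuous by Theorem 2. If $w_n\to w$ strongly and $\nu(w)=0$, then $D_{\lambda_n}(w_n)\to w$ weakly for any $\lambda_n$, hence strongly by (3). The other properties follow from Theorem 2.

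For (a), we first show that the inclusions

$$j_k:M_k\times E\to Y\times E,\qquad k=1,2,$$

are fine homotopy equivalences. Given an open cover of $Y\times E$, use (P) to find a continuous $h(w,\xi)>0$ on $Y\times E$ such that each track

$$\lambda\mapsto\big(H(w,h(w,\xi),\lambda),\,\xi\big) \tag{13}$$

lies in one member of the cover. By Theorem 2, formula (13) defines a continuous homotopy of each of the spaces $Y\times E$, $M_1\times E$, $M_2\times E$ into itself, starting at the identity. By (3), its final map is continuous from $Y\times E$ into $M_2\times E\subset M_1\times E$. It is therefore the required homotopy inverse of both $j_1$ and $j_2$.

The projections $M_k\times E\to M_k$ are also fine homotopy equivalences, since $E$ contracts linearly. By Theorem 3, the domains and targets of all these maps are $E$-manifolds.

Let $\mathcal U$ be the cover of $Y$ by the open balls with centers $y$ and radii $\varepsilon(y)/20$. Apply (D) with the covers induced by $\mathcal U$. We obtain homeomorphisms

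$$A_k:M_k\times E\to M_k,\qquad B_k:M_k\times E\to Y\times E,$$

each of which moves the component $w$ within a member of $\mathcal U$. Set

$$\Theta=A_2B_2^{-1}B_1A_1^{-1}:M_1\to M_2.$$

If $w,w'$ lie in one member of $\mathcal U$, then $d(w,w')<\varepsilon(w)/9$ and $\varepsilon(w')<\frac{10}9\varepsilon(w)$. Four such moves give

$$d(\Theta(w),w)<\big((10/9)^4-1\big)\varepsilon(w)<\varepsilon(w).\qquad\square$$

**Corollary 1.** Let $J$ be a weakly continuous functional on $\mathcal M_*$. Let $\Xi_0$ be a closed subset of a compact space $\Xi$, and let $\gamma_0:\Xi\to\mathcal M_0$ be continuous. Consider $\inf_\gamma\max_\Xi J\circ\gamma$ over the maps homotopic to $\gamma_0$ relative to $\Xi_0$ in the strong topology. This number is the same whether the homotopies are taken in $\mathcal M_0$ or in $\mathcal M_*$.

**Proof.** Given $\delta>0$, choose $\varepsilon$ so that $J$ varies by less than $\delta$ on each $d$-ball with center $w$ and radius $\varepsilon(w)$. Compose the homotopies with $D_1$. □

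**Corollary 2.** Let $r=q=0$, let all solutions be normal, and let their trajectories be uniformly bounded. Then $\mathcal M_0$ has the homotopy type of a finite polyhedron. In particular, it has finitely many components.

**Proof.** The space $Y=(\mathcal M,d)$ is compact by the Arzelà–Ascoli theorem, and is an ANR by Theorem 3. Every compact ANR has the homotopy type of a finite polyhedron (West, 1977). Apply Theorem 4(c). □

Evaluating any of the maps $\Theta$, $D_1$, $\Pi_1$ at one point gives the approximation theorem of (Dmitruk, 2002, 2007). For a single trajectory, normality is a known sufficient condition for approximation or for the absence of a relaxation gap; see (Warga, 1972), (Palladino and Vinter, 2014) and (Avakov and Magaril-Il'yaev, 2021). Approximations continuous in a parameter are known for the Cauchy problem, where no terminal condition has to be met (Fryszkowski and Rzeżuchowski, 1991).

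Theorem 4 gives exact constraints and continuity together, on the whole of $\mathcal M_*$, and makes the correspondence one-to-one and onto. The example in the next section shows that density of the ordinary solutions does not imply any of these conclusions.

## 5. APPROXIMATION OF ABNORMAL FAMILIES

Assume now that $K$ is $C^2$, and that the second derivatives of $f_i,g_i$ in $(x,u)$ have the properties required of the first ones in Sec. 1.

For a $C^2$ map $\phi$ into $\mathbb R^s$, the *corank* at a point is the codimension of $\operatorname{Im}\phi'$. The *index* is the least negative index of the forms $\mu\phi''$ on $\ker\phi'$, taken over all $\mu\ne0$ with $\mu\phi'=0$.

For a solution $w$ satisfying the rank condition, we define these numbers through the map $\Phi$ of Lemma 1, in the coordinates centered at $w$, restricted to the two-sided variations

$$\mathcal V(w)=\Big\{(\bar p,\bar\alpha):\ \sum\bar\alpha^i=0,\ \ |\bar\alpha^i(t)|\le\mathrm{const}\cdot\alpha^i(t)\Big\}.$$

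The index may be infinite. If $w$ is abnormal, its corank is positive.

We use Theorem 1.2 of (Michael, 1956) in the following form.

**(M)** Let $Z$ be a locally compact metric space of dimension at most $n$. Let $\mathcal G\subset Z\times\mathbb R^D$ be open, with nonempty $(n-1)$-connected fibers over $Z$. Then $\mathcal G$ contains the graph of a continuous map $Z\to\mathbb R^D$.

Michael's hypotheses hold because the fibers are closed in the completely metrizable space $\mathcal G$, depend lower semicontinuously on the point of $Z$, and are equi-locally contractible.

**Lemma 3.** Let $B\subset\mathbb R^D$ be a closed ball centered at zero. Let $\phi_0\in C^2(B,\mathbb R^s)$, with $\phi_0(0)=0$, have corank $c\ge1$ and index at least $c+n$ at zero. Then there are $\delta,L>0$ with the following property. For every compact metric space $Z$ of dimension at most $n$ and every continuous family $\phi_\zeta\in C^2(B,\mathbb R^s)$, $\zeta\in Z$, with $\|\phi_\zeta-\phi_0\|_{C^2}\le\delta$, there is a continuous $v:Z\to B$ such that

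$$\phi_\zeta(v(\zeta))=0,\qquad |v(\zeta)|\le L\,|\phi_\zeta(0)|^{1/2}.$$

**Proof.** Let $\pi$ be the orthogonal projection onto $(\operatorname{Im}\phi'_0(0))^\perp\cong\mathbb R^c$. Write $v=v_0+y$, where $y\in\ker\phi'_0(0)$ and $v_0$ is orthogonal to this kernel. The implicit function theorem solves $(I-\pi)\phi_\zeta(v_0+y)=0$ for $v_0$, with $|v_0|\le\mathrm{const}\,(|\phi_\zeta(0)|+|y|)$. It remains to solve

$$\psi_\zeta(y):=\pi\phi_\zeta(v_0+y)=0,\qquad\text{where }\ |\psi_\zeta(0)|\le\mathrm{const}\,|\phi_\zeta(0)|.$$

For $\phi_\zeta=\phi_0$, the second derivative of $\psi_\zeta$ at zero is the restriction $Q$ of $\pi\phi_0''(0)$ to the kernel. By compactness, there is $a>0$ such that $\mu Q(e,e)+3a|e|^2$ has negative index at least $c+n$ for every unit $\mu\in\mathbb R^c$. For small $\delta$, on a fixed small ball of values of $y$, we have $\|\psi''_\zeta-Q\|\le a$. Put $a_1=\|Q\|+a$ and fix $\kappa>0$ so small that

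$$\kappa+\frac{a_1\kappa}{2a}\le1,\qquad (1-\kappa)^2+\Big(\frac{a_1\kappa}{2a}\Big)^2<\Big(1-\frac\kappa2\Big)^2. \tag{14}$$

We describe one step of a descent. Let $y(\zeta)$ be continuous, with a small residual $\eta=\psi_\zeta(y(\zeta))$. On the open set $\{\eta\ne0\}$ put $\mu=\eta/|\eta|$ and $G=\psi'_\zeta(y)$. Let $G^\perp$ be the component of $G$ orthogonal to $\mu$. Its rank is at most $c-1$, so the form

$$\mathcal Q(e)=\mu Q(e,e)+3a|e|^2+|\eta|^{-2}|G^\perp e|^2$$

has negative index at least $n+1$. A ball of dimension at least $n+1$, punctured or not, is $(n-1)$-connected. Hence (M) gives a continuous covector $\ell(\zeta)\ne0$ with $|\ell-\mu G|<|\eta|$.

The set $\{\mathcal Q<0,\ \ell<0\}$ is nonempty and $(n-1)$-connected. Indeed, it is the product of a ray and its section by the hyperplane $\ell=-1$. In suitable affine coordinates on this hyperplane, $\mathcal Q=|\xi_+|^2-|\xi_-|^2+\omega$, where $\omega$ is a further coordinate or a constant. If $\omega$ is a coordinate or a negative constant, the section is contractible. If $\omega$ is a nonnegative constant, then $\dim\xi_-$ is the negative index of $\mathcal Q$, and the section is homotopy equivalent to a sphere of dimension $\dim\xi_--1\ge n$.

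So (M) gives a continuous vector $e(\zeta)$ in this set, which we normalize to unit length. It satisfies

$$\mu Q(e,e)<-3a,\qquad |G^\perp e|\le\sqrt{a_1}\,|\eta|,\qquad \mu Ge<|\eta|.$$

Put $b=\max\{0,-\mu Ge\}$, and define $\tau>0$ by $b\tau+a\tau^2=\kappa|\eta|$. Then $\tau\le(\kappa|\eta|/a)^{1/2}$, so $\tau e$ extends continuously by zero to $\{\eta=0\}$. By Taylor's formula,

$$\psi_\zeta(y+\tau e)=\eta+\tau Ge+\tfrac12\tau^2\vartheta,\qquad |\vartheta|\le a_1,\quad \mu\vartheta\le-2a.$$

The component of this vector along $\mu$ is at most $(1-\kappa+\tau)|\eta|$, and it is nonnegative by the first inequality in (14). The orthogonal component has length at most $(\sqrt{a_1}\,\tau+a_1\kappa/(2a))|\eta|$. By the second inequality in (14), the new residual is at most $(1-\kappa/2)|\eta|$ whenever $|\eta|$ is below a fixed threshold.

Start from $y=0$ and repeat this step. The sum of the step lengths is at most $\mathrm{const}\,|\psi_\zeta(0)|^{1/2}$. For small $\delta$ the iterates therefore stay in the chosen ball and converge uniformly to a continuous solution with the required bound. □

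**Theorem 5.** Let the data satisfy the $C^2$ assumptions of this section. Let $\Xi$ be a compact metric space of dimension at most $n$, and $w_\zeta$, $\zeta\in\Xi$, a strongly continuous family of solutions satisfying the rank condition. Suppose that at every abnormal member

$$\text{index}\ \ge\ \text{corank}+n. \tag{15}$$

Then for every $\varepsilon>0$ there is a strongly continuous family of ordinary solutions $\tilde w_\zeta$ with $d(\tilde w_\zeta,w_\zeta)<\varepsilon$ for all $\zeta$.

**Proof.** The set $\Xi_*$ of parameters of abnormal members is compact. Fix $\zeta_*\in\Xi_*$ and use the coordinates centered at $w_{\zeta_*}$. By compactness of the unit sphere of covectors $\mu$, there is a finite-dimensional subspace of $\mathcal V(w_{\zeta_*})$ on which $\Phi$ has the same corank and still satisfies (15).

For an element $v=(\bar p,\bar\alpha)$ of this subspace write $\bar\alpha^i=\alpha^i_{\zeta_*}\omega^i$, with $\omega^i=0$ where $\alpha^i_{\zeta_*}=0$. Transfer it to other parameter values by

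$$\bar\alpha^i_\zeta=\alpha^i_\zeta\Big(\omega^i-\sum_l\alpha^l_\zeta\omega^l\Big).$$

This variation is linear in $v$, is $L_1$-continuous in $\zeta$, and equals $\bar\alpha$ at $\zeta_*$. Moreover,

$$\sum\bar\alpha^i_\zeta=0,\qquad |\bar\alpha^i_\zeta|\le\mathrm{const}\,|v|\,\alpha^i_\zeta. \tag{16}$$

The proof of Lemma 1 works for weights in any bounded convex set containing $S$. So, for $w=(p,\alpha)$ weakly close to $w_{\zeta_*}$, the map

$$\phi_{w,\zeta}(v)=\Phi(p+\bar p,\ \alpha+\bar\alpha_\zeta)$$

is defined on a fixed ball $B$. The state equation and its first and second variational equations form a triangular system, affine in the weights and their variations. Applying the argument of (6) to these equations in turn, we see that $\phi_{w,\zeta}\in C^2(B)$ is continuous in $(w,\zeta)$, with the weak topology for $w$. Thus Lemma 3 applies to these maps for $w$ in a weak neighborhood of $w_{\zeta_*}$ and $\zeta$ near $\zeta_*$.

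Choose finitely many such pairs of neighborhoods $(V_j,\Omega_j)$, $j=1,\dots,k$. We take $V_j$ open and $\Omega_j$ compact, with $w_\zeta\in V_j$ for $\zeta\in\Omega_j$, so that the interiors of the $\Omega_j$ cover $\Xi_*$. Take continuous $\varphi_j:\Xi\to[0,1]$, supported in these interiors, with $\max_j\varphi_j=1$ on a compact neighborhood $\Omega$ of $\Xi_*$. Decrease $\varepsilon$ so that the $d$-ball of radius $\varepsilon$ about $w_\zeta$ lies in $V_j$ for $\zeta\in\Omega_j$, and in $\mathcal N$ for $\zeta\notin\Omega$.

Call a weakly continuous family of solutions $w'_\zeta$ *admissible* if $\max_\zeta d(w'_\zeta,w_\zeta)<\varepsilon/2$ and $\alpha'_\zeta\ge\sigma\alpha_\zeta$ componentwise for some constant $\sigma\in(0,1]$. The original family is admissible. We claim that every admissible family can be approximated, uniformly in $d$, by admissible families for which the function $\nu$ of (12) is arbitrarily small on $\Omega$.

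Fix $\gamma\in(0,1)$ and an index $j$. For $\zeta\in\Omega_j$, keep $p$ in the $j$-th coordinates and replace $\alpha'_\zeta$ by

$$\gamma\alpha'_\zeta+(1-\gamma)R_{h,\varphi_j(\zeta)}\,\alpha'_\zeta\ \ \ge\ \gamma\sigma\alpha_\zeta.$$

As $h\to0$, the displacement in $d$ and the residual of (2) tend to zero uniformly in $\zeta$. Lemma 3 removes the residual by a continuous correction $v(\zeta)$. This correction also tends to zero uniformly, and it vanishes where $\varphi_j=0$. Outside $\Omega_j$ we change nothing.

For small $h$, (16) gives $|\bar\alpha_\zeta^i|\le\frac12\gamma\sigma\alpha_\zeta^i$. The corrected weights then belong to $S$ and are at least $\frac12\gamma\sigma\alpha_\zeta$. So the new family is admissible and as close to the previous one as we wish.

The operator $R_{h,\varphi_j}$ does not increase $\nu$, and makes it zero where $\varphi_j=1$. The mixing and the correction each add at most $\gamma$ to $\nu$. After performing this operation for $j=1,\dots,k$ in turn, we have $\nu\le2k\gamma$ on $\Omega$. This proves the claim.

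Let $\mathcal A$ be the closure of the set of admissible families in the complete metric space of continuous maps $\Xi\to(\mathcal M,d)$. The function $\nu$ is concave and $L_1$-continuous in $\alpha$, hence weakly upper semicontinuous. So for each integer $l\ge1$ the families with $\nu<1/l$ on $\Omega$ form an open subset of $\mathcal A$. By the claim, this subset is dense.

Baire's theorem gives a family in $\mathcal A$ that is ordinary on $\Omega$. It is normal outside $\Omega$, and so lies in $\mathcal M_*$. Apply to it the map $\Pi_1$ of Theorem 4(c) with accuracy $\varepsilon/2$. The resulting family is ordinary and weakly continuous, hence strongly continuous by (3). □

**Example.** Let $T=1$, $N=2$, $r=q=0$, $y\in\mathbb R^n$ with $n\ge1$, and $v=\alpha^1-\alpha^2$. Consider

$$\dot x_1=v,\quad \dot x_2=x_1^2,\quad \dot y=0,\qquad x_1(0)=x_2(0)=0,\quad x_2(1)=|y(1)|^2.$$

The solutions correspond to the pairs $(v,y)$ with $|v(t)|\le1$ and $|y|=\|x_1\|_2$. Every nonzero solution has $y\ne0$, and variations of the initial state show that it is normal. At the zero solution the corank is 1, and the forms $\mu\Phi''$ are the nonzero multiples of $\|\bar x_1\|_2^2-|\bar y|^2$. So the index is $n$.

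By Theorem 5, strongly continuous compact families of dimension at most $n-1$ can be approximated. In particular, $\mathcal M_0$ is weakly dense in the whole of $\mathcal M$.

Now take the $n$-dimensional family $v\equiv\sqrt3\,|y|$, $|y|\le1/\sqrt3$. An ordinary approximation with $\varepsilon\le1/\sqrt3$ would give a continuous function $\tilde y(y)\ne0$ on this ball with $|\tilde y-y|<\varepsilon$. This contradicts Brouwer's theorem for $y\mapsto y-\tilde y(y)$. Thus, for corank one, the right-hand side of (15) cannot be lowered. The same holds for $n=0$, since without the variable $y$ the system has no ordinary solutions.

Finally, $\mathcal M$ is contracted by $(v,y)\mapsto(\lambda v,\lambda y)$, whereas $\mathcal M_0$ is the product of $S_0$ and a sphere of dimension $n-1$. So no part of Theorem 4 survives if $\mathcal M_*$ is replaced by $\mathcal M$, although here the two sets differ by one point.

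For $n=0$, inequality (15) is the known sufficient condition for openness of a map at a critical point (Agrachev and Sachkov, 2004, Theorem 20.3). Second-order controllability conditions for one trajectory of a convexified system are given in (Avakov and Magaril-Il'yaev, 2023). The idea of moving a family along negative directions of a Hessian when its dimension is below the Morse index comes from minimax theory (Lazer and Solimini, 1988). Deformations of families through singular curves were constructed in (Agrachev, Boarotto and Lerario, 2017), for driftless systems with unrestricted controls and strictly abnormal curves of corank one violating the Goh condition.

The alternation of chattering and correction in the proof of Theorem 5 adapts the iteration of (Dmitruk, 1976, 2007) to families. For the use of Baire's theorem in bang-bang problems, see (Bressan and Piccoli, 1995).
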